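# A Short Proof of the Convergence of the Evolutionary Prisoner's Dilemma with Imitation Rule on the Toroidal Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the synchronous evolutionary game on an $N\times M$ toroidal grid, $N,M\ge 3$, in which each player draws a random neighbor and, if that neighbor earns strictly more, copies it with probability bounded away from zero. Chen and Yu proved that the prisoner's dilemma then converges almost surely in finite time from every initial state. Their proof is a three-stage control algorithm with five local constructions. We replace the algorithm by one payoff inequality, applied to opposite sides of a grid square, and obtain the full theorem with no case analysis of payoffs or ties. The same inequality gives their snowdrift theorem in a few more lines. Two short supplements show that the snowdrift game converges whenever defection is strictly risk dominant, and that the prisoner's dilemma converges on toroidal grids of any dimension with all sides at least three.

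## I. Introduction

A defector does better than a cooperator in any single round of the prisoner's dilemma, yet cooperation is widespread. One explanation is spatial: cooperators who live side by side can earn more than the defectors around them. Since the simulations of Nowak and May [1], imitation on a square grid has been a standard model of this effect.

A basic question about such a model is whether the strategies ever settle down. Rigorous answers are mostly confined to special networks. Ohtsuki and Nowak studied fixation on cycles [2], and Cooper, Dyer and Mohanaraj analyzed synchronous proportional imitation on cycles and complete graphs [3]. The two-dimensional toroidal grid was treated by Chen and Yu [4]. Their main theorem says that every prisoner's dilemma converges almost surely (a.s.) in finite time under a general stochastic imitation rule.

The proof in [4], which appears to be the only one available, follows the method of [5]. It treats the random choices as control inputs and steers the system to a fixed state. The control algorithm has three nested stages. It sorts cooperators by their number of cooperating neighbors, separates ties from strict inequalities, and uses five local constructions. The snowdrift game needs another algorithm, with four stages.

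This paper makes two contributions.

First, it gives a short proof of the main theorem of [4]. We examine a state from which the number of cooperators cannot be lowered, and prove one inequality for all of its cooperator–defector edges. Suppose that some defector in this state could become a cooperator. On the parallel edges, the inequality shows that this defector can acquire as many cooperating neighbors as an adjacent cooperator has. On the edge joining the two, the same inequality forbids it.

Three ingredients come from [4]: the reduction to reachability, the number of cooperators as the measure of progress, and the device of creating temporary cooperators to enrich a defector. The reduction is also the usual absorption argument for weakly acyclic games [6]. What is new is the single inequality and the translation argument, which together replace the stages and the cases. No result of [4] is assumed.

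Second, the argument reaches further. It proves the snowdrift theorem of [4] and removes one of its two extra payoff conditions. A variant proves the convergence of the prisoner's dilemma in every dimension. The proof of the main theorem does not depend on these extensions.

Section II describes the model. Section III states the two-dimensional results, and Subsections III-A to III-C contain the whole proof of the main theorem. Section IV treats other dimensions, and Section V concludes.

## II. Stochastic Evolutionary Game Model

### A. Toroidal Grid

Fix integers $N,M\ge3$. The toroidal grid $\mathcal G_{N,M}$ has node set $\mathbb Z_N\times\mathbb Z_M$. Nodes $x$ and $y$ are neighbors, written $x\sim y$, if $y-x$ is one of the unit vectors $\pm(1,0),\pm(0,1)$.

If $x\sim y$ and $f$ is a unit vector perpendicular to $y-x$, then $x,\ y,\ y+f,\ x+f$ form a *square*. Consecutive corners are neighbors. Opposite corners differ in two coordinates, so they are not neighbors, even when $N$ or $M$ equals $3$.

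### B. Evolutionary Game with Stochastic Imitation Rule

Each node plays $C$ (cooperation) or $D$ (defection) against its four neighbors. The row player's payoffs are

| | $C$ | $D$ |
|---|---|---|
| $C$ | $p_1$ | $p_2$ |
| $D$ | $p_3$ | $p_4$ |

We identify a state with its set $A$ of cooperators, and write $S(t)$ for the state at time $t$. A cooperator and a defector with $k$ cooperating neighbors earn, respectively,
$$
c_k:=kp_1+(4-k)p_2,\qquad d_k:=kp_3+(4-k)p_4. \tag{1}
$$

At each time all nodes update simultaneously, and independently given the past. A node draws one neighbor uniformly at random. If that neighbor does not earn strictly more, the node keeps its strategy. Otherwise it may copy the neighbor's strategy, subject to the following assumption.

**(A1)** There is a constant $\delta\in(0,1]$ such that, whatever the past, a node that has drawn a neighbor with strictly higher payoff copies it with probability at least $\delta$.

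The probability may equal one, and may vary with the node and the time. As in [4], this stochastic evolutionary game is called the *SEG*.

## III. Convergence of SEG

A node is *unstable* if some neighbor has the other strategy and a strictly higher payoff, and is *stable* otherwise. A state is *frozen* if all nodes are stable. Equivalently, any two neighbors with different strategies have equal payoffs. Only unstable nodes can switch, so the SEG never leaves a frozen state.

The main theorem is Theorem 3.1 of [4].

**Theorem 3.1 (Convergence of evolutionary prisoner's dilemma).** Let $p_3>p_1>p_4>p_2$ and let (A1) hold. From every initial state, the SEG on $\mathcal G_{N,M}$ a.s. reaches a frozen state in finite time. That is, a.s. there is a finite $T$ such that $S(t)=S(T)$ for all $t\ge T$, and neighbors with different strategies in $S(T)$ have equal payoffs.

**Theorem 3.2 (Convergence of evolutionary snowdrift game).** Let $p_3>p_1>p_2>p_4$, let (A1) hold, and let defection be strictly risk dominant, that is, $p_1+p_2<p_3+p_4$. Then the conclusion of Theorem 3.1 holds.

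*Remark 1.* Theorem 3.2 of [4] assumes in addition that $4p_2<p_3+3p_4$. For the classical payoffs $(p_1,p_2,p_3,p_4)=(1-c/2,\,1-c,\,1,\,0)$ with $0<c<1$, it covers $c>3/4$. A run with $c=0.74$ in [4] had not converged after $10^7$ steps, which suggested that $3/4$ is critical. Theorem 3.2 above covers $c>2/3$, so $3/4$ is not the threshold for a.s. convergence. Very long transients under the related Fermi rule are reported in [7].

### A. Moves and Connection to SEG

A *move* switches the strategies of a chosen set of unstable nodes. There is one restriction: the set must contain every unstable node that has no neighbor of its own strategy. A state is *reachable* from $A$ if a finite, possibly empty, sequence of moves leads to it from $A$.

**Lemma 3.1 (Connection between moves and SEG).** Assume (A1). If some frozen state is reachable from each state that the SEG can visit, then the SEG a.s. reaches a frozen state in finite time.

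*Proof.* Fix a move and condition on the past. A node that is to switch does so with probability at least $\delta/4$. A stable node keeps its strategy. An unstable node that is not to switch draws a neighbor of its own strategy with probability at least $1/4$. So the move occurs with probability at least $\varepsilon:=(\delta/4)^{NM}$.

There are finitely many states, so the sequences of moves in the hypothesis can be chosen with length at most some $L$. Hence
$$
\mathbb P\{S(jL)\text{ is not frozen}\}\le(1-\varepsilon^L)^j\to0\quad\text{as } j\to\infty. \qquad\square
$$

### B. A Payoff Inequality

Under the hypotheses of either theorem,
$$
c_k\text{ and }d_k\text{ are strictly increasing in }k,\qquad c_k<d_k\ \text{ for }k=2,3,4. \tag{2}
$$
Indeed, $p_1>p_2$ and $p_3>p_4$, and the affine function $d_k-c_k$ is positive at $k=2$ and $k=4$. A cooperator next to a defector earns at most $c_3<d_3$. Therefore
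$$
\text{an unstable defector has at most two cooperating neighbors.} \tag{3}
$$
In particular, the restriction on moves never applies to defectors. Switching exactly the unstable cooperators is thus always a move, which we call the *purge*.

A state is *minimal* if no state with fewer cooperators is reachable from it. Some minimal state is reachable from every state. By Lemma 3.1, both theorems follow once we show that **every minimal state is frozen**.

Fix a minimal state $A$, and let $k(v)$ be the number of neighbors of $v$ in $A$. No cooperator is unstable in $A$, since the purge would remove it. So we must show that the set $W$ of unstable defectors is empty.

Call $(x,y)$ a *boundary pair* if $x\sim y$, $x\in A$ and $y\notin A$. For such a pair put
$$
U_{xy}:=\{u\in W:\ u\sim y,\ u\not\sim x\}.
$$

**Lemma 3.2 (Payoff inequality).** Assume (2). Every boundary pair $(x,y)$ of the minimal state $A$ satisfies
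$$
d_{k(y)+|U_{xy}|}\le c_{k(x)}. \tag{4}
$$

*Proof.* Write $U=U_{xy}$ and $m=|U|$. As $A$ has no unstable cooperator, one move leads to $A\cup U$. In that state $x$ still earns $c_{k(x)}$, and the defector $y$ earns $d_{k(y)+m}$.

Each $u\in U$ has at most two neighbors in $A$, by (3), and at most $m-1$ in $U$. So it now earns at most
$$
c_{m+1}<d_{m+1}\le d_{k(y)+m},
$$
and is an unstable cooperator. If (4) failed, $x$ would be unstable too. The purge would then lead to a subset of $A\setminus\{x\}$, contrary to minimality. $\square$

### C. Proof of Theorem 3.1

Suppose that $y\in W$, and let $x$ be a cooperating neighbor of $y$. Let $s\in\{0,1,2\}$ be the number of unit vectors $f$ perpendicular to $y-x$ with $x+f\in A$. Since $y\notin A$, we have $k(x)\le s+1$.

For each such $f$, put $x'=x+f$ and $y'=y+f$:
$$
\begin{matrix} y & \text{---} & y'\\ | & & |\\ x & \text{---} & x'\end{matrix}
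$$
We claim that $y'\in A\cup U_{xy}$. If $y'\notin A$, then $(x',y')$ is a boundary pair and $y\in U_{x'y'}$. So (4) gives
$$
d_{k(y')}<d_{k(y')+1}\le c_{k(x')}.
$$
Thus $y'\in W$. Since $y'\sim y$ and $y'\not\sim x$, the claim follows.

Hence $y$ has at least $s+1$ neighbors in $A\cup U_{xy}$, namely $x$ and the $s$ nodes $y'$. Applying (4) to $(x,y)$ gives
$$
d_{s+1}\le d_{k(y)+|U_{xy}|}\le c_{k(x)}\le c_{s+1}. \tag{5}
$$
But $p_3>p_1$ and $p_4>p_2$, so $d_k>c_k$ for every $k$. This contradiction shows that $W=\emptyset$, and proves Theorem 3.1. $\square$

### D. Proof of Theorem 3.2

The derivation of (5) used only (2), and (2) and (5) together force $s=0$. So for every boundary pair $(x,y)$ with $y\in W$,
$$
x+f\notin A\quad\text{for both unit vectors } f \text{ perpendicular to } y-x. \tag{6}
$$

Suppose that $y\in W$, and let $x$ be a cooperating neighbor with higher payoff. By (6), $k(x)\le1$, so
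$$
d_1\le d_{k(y)}<c_{k(x)}\le c_1<d_2 .
$$
Since $x$ is stable, each of its defecting neighbors has $x$ as its only cooperating neighbor. Each therefore earns $d_1$ and lies in $W$. In particular, (6) applies to the pair $(x,x+f)$ as well, and we get
$$
k(x)=0,\qquad d_1<c_0. \tag{7}
$$
This is a contradiction if $4p_2\le p_3+3p_4$, which proves the snowdrift theorem of [4]. The Appendix rules out (7) for the remaining payoffs. $\square$

*Remark 2.* The third convergence theorem of [4] concerns the stag hunt game, $p_1>p_3>p_4>p_2$. If $p_1+p_2>2p_3$ and some square cooperates initially, then total cooperation is reached a.s. The proof in [4] is already short, and in the present terms it runs as follows. Since $c_2>d_4$, the nodes of a cooperating square earn more than every defector. They therefore cooperate forever, and one move makes any given unit translate of the square cooperate too. So total cooperation is reachable from every state the SEG can visit, and is the only frozen one among them. Lemma 3.1 applies.

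## IV. Convergence in Other Dimensions

The SEG is defined in the same way on $\mathbb Z_{N_1}\times\cdots\times\mathbb Z_{N_n}$, with $2n$ in place of $4$ in (1). The bound (3) is no longer available, and two extremal choices take its place.

**Theorem 4.1 (Prisoner's dilemma in any dimension).** Let $n\ge1$ and $N_1,\dots,N_n\ge3$. If $p_3>p_1>p_4>p_2$ and (A1) holds, then from every initial state the SEG on $\mathbb Z_{N_1}\times\cdots\times\mathbb Z_{N_n}$ a.s. reaches a frozen state in finite time.

*Proof.* Both $c_k$ and $d_k$ are strictly increasing, and $c_k<d_k$ for all $k$. Lemma 3.1 holds with $\varepsilon=(\delta/(2n))^{N_1\cdots N_n}$. A defector surrounded by cooperators has the largest possible payoff and is stable, so the restriction on moves again never applies to defectors.

Among the states reachable from a given state, choose $A$ with the fewest cooperators and, subject to this, the most edges between cooperators. It suffices to show that $A$ is frozen. As before, no cooperator is unstable. Suppose that the set $W$ of unstable defectors is nonempty, and choose $y\in W$ with $k(y)$ largest. Let $x$ be a cooperating neighbor of $y$, and put
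$$
U:=\{y+f:\ f\text{ a unit vector perpendicular to }y-x,\ \ x+f\in A,\ \ y+f\notin A\}.
$$

We first show that $U\subseteq W$. Suppose that $y'=y+f\in U$ is stable, and let $x'=x+f$. Then $c_{k(x')}\le d_{k(y')}$. After the move to $A\cup\{y\}$, the node $y'$ earns $d_{k(y')+1}$, so $x'$ is unstable. The purge cannot leave fewer than $|A|$ cooperators, so it removes $x'$ alone. In particular, $y$ is stable in $A\cup\{y\}$, which gives
$$
c_{k(y)}\ge d_{k(y')+1}>c_{k(x')}.
$$
The reachable state $(A\cup\{y\})\setminus\{x'\}$ thus has $k(y)-k(x')>0$ more edges between cooperators than $A$. This contradicts the choice of $A$.

So one move leads from $A$ to $A\cup U$. There $y$ has $K:=k(y)+|U|$ cooperating neighbors. The node $x$ has $k(x)\le K$ of them, by the count in Subsection III-C. Each $u\in U$ has at most $k(u)+|U|-1<K$, by the choice of $y$. Hence all nodes of $U\cup\{x\}$ earn less than $y$. The purge leads to a subset of $A\setminus\{x\}$, again contradicting the choice of $A$. $\square$

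## V. Concluding Remarks

The convergence of the evolutionary prisoner's dilemma on the toroidal grid rests on two facts. A defector earns more than a cooperator with the same number of cooperating neighbors, and the squares of the grid let a defector reproduce the neighborhood of an adjacent cooperator. Lemma 3.2 turns these facts into a proof, and serves for the snowdrift game with $p_1+p_2<p_3+p_4$ as well.

The argument gives only a crude bound on the convergence time. It also does not settle the problem, posed in [4], of finding all payoffs for which the SEG converges from every initial state.

## Appendix: Completion of the Proof of Theorem 3.2

We continue from (7), with coordinates chosen so that $x=(0,0)$. The four neighbors of $x$ lie in $W$ and have no cooperating neighbor other than $x$. In particular, the nodes $(\pm1,\pm1)$ defect. Name five nodes as follows:
$$
\begin{matrix} a=(0,1) & u=(1,1)\\ x=(0,0) & y=(1,0)\\ v=(0,-1) & b=(1,-1).\end{matrix}
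$$
These six nodes are distinct because $N,M\ge3$.

First, $k(u)=0$. A cooperating neighbor $z$ of $u$ would differ from $x$, so $a,y\in U_{zu}$. Then (4) would give $d_3\le c_{k(z)}\le c_3$, contrary to (2).

Now make three moves.

1. Switch $y$. Then $x$ and $y$ earn $c_1$, while $u$ and $v$ earn $d_1<c_0<c_1$. So $u$ and $v$ are unstable.
2. Switch $u$ and $v$, together with any unstable cooperators that have no cooperating neighbor. The nodes $x$ and $y$ are not among these, so the new state $B$ satisfies $\{v,x,y,u\}\subseteq B\subseteq A\cup\{v,y,u\}$.
3. Apply the purge. In $B$, each of $v,x,y,u$ has at most two cooperating neighbors. The defector $a$ is adjacent to $x$ and $u$, and the defector $b$ is adjacent to $y$ and $v$. Both earn at least $d_2>c_2$, so all four nodes are removed.

The result is a subset of $A\setminus\{x\}$, contrary to minimality. Hence $W=\emptyset$. $\square$
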